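\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsfonts,amssymb,amsmath,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\distG}{\mathrm{d}_{\mathcal{G}}}
\newcommand{\Cinit}{C_{\mathrm{init}}}

\begin{document}
\begin{frontmatter}

\title{Decaying Sensitivity of the Zero Solution in Nonlinear Optimal Control: Lipschitz Coupling and the Sharp Rate for Decoupled Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gr\"une and Sperl showed that, for decoupled nonlinear dynamics and a positive definite quadratic cost, the optimal response to a local perturbation of the zero initial state decays exponentially with the graph distance. We improve this theorem in two ways. First, we allow nonlinear Lipschitz coupling of any strength in the dynamics, monotone damping, node-wise control constraints, and costs given by the squared norm of a local Lipschitz output. Under $L_2$-type null-controllability and detectability conditions, optimal trajectories then decay exponentially in space and time, at rates that depend only on the constants in these hypotheses and not on the graph. Second, for decoupled dynamics and quadratic cost we prove decay at the rate $(\kappa-1)/(\kappa+1)$, where $\kappa$ bounds the condition number of the state weight, and we show that this rate is the best possible for that class. Both estimates hold for nearly optimal trajectories up to an additive error.
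\end{abstract}

\begin{keyword}
optimal control, networks of nonlinear systems, decaying sensitivity, detectability, large-scale systems
\end{keyword}
\end{frontmatter}

\section{Introduction}
An optimal controller for a network may in principle react everywhere to a disturbance at a single node. Localized solution methods rely on this reaction being small far from the disturbance. Such a decay of sensitivity underlies, for example, the separable approximations of optimal value functions in \cite{sperl2026}. For it to be useful in large networks, it should follow from system-theoretic properties, with constants that do not deteriorate as the network grows.

For linear dynamics this is well understood. \cite{shin2023} prove that the optimal gain of a discrete-time linear--quadratic problem decays exponentially with the graph distance under stabilizability and detectability. They name continuous time and nonlinear, constrained systems as open directions. In the same linear setting, \cite{zhou2026} obtain joint decay of the optimal responses in space and time. Related results are given in \cite{zhang2023} and, for linear evolution equations, in \cite{goettlich2026}. For nonlinear programs on graphs, \cite{shin2022} prove decay near a solution that satisfies a second-order sufficient condition and a constraint qualification. That result requires smooth data and is local.

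The closest work to ours is \cite{gruene2026}, which treats global minimizers of nonlinear problems under an exponential null-controllability condition. There the dynamics are decoupled, and the subsystems interact only through a positive definite quadratic cost. If the initial state vanishes except at one node, the $L_2$-norm of the optimal state is shown to decay exponentially with the distance from that node. The decay length obtained is at least $16\kappa^2$, where $\kappa$ bounds the condition number of the state weight, and it also grows with the controllability constants. Coupled dynamics, more general costs and nearly optimal trajectories are left open.

In this paper we treat these three extensions and determine the optimal rate in the original setting. Theorem~\ref{thm:coupled} shows that null-controllability and detectability, both in an $L_2$ sense, imply exponential decay in space and time. It requires that the dynamics be Lipschitz up to a monotone damping term and that the cost be the squared norm of a Lipschitz output, both with nearest-neighbor interactions. It needs no differentiability, convexity or weak coupling, and no condition on the growth of the graph. Theorem~\ref{thm:decoupled} reduces the decay length for decoupled dynamics and quadratic cost to at most $\kappa/2$, and Proposition~\ref{prop:sharp} shows that its rate is optimal. As in \cite{gruene2026}, all estimates measure the deviation from the zero solution. We make no claim about other reference trajectories.

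From \cite{gruene2026} we take the idea of comparing with a control that is switched off far from the perturbation, and the choice of a good layer by the pigeonhole principle. For coupled dynamics this comparison is not enough. Switching off creates an error that may grow in time, and the control that removes this error need not be local. We therefore cut along a front that moves through the graph faster than errors can spread, and we correct the error behind the front step by step. The auxiliary tools are adapted from classical ones: exponential weights \citep{agmon1982}, propagation bounds in the spirit of \cite{lieb1972}, and hole filling \citep{widman1971}.

Section~\ref{sec:setting} describes the two problem classes and Section~\ref{sec:main} states the results. The theorems are proved in Section~\ref{sec:proof}. Section~\ref{sec:examples} contains examples, including the one that proves optimality of the rate, and Section~\ref{sec:conclusion} concludes.

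\section{Setting}\label{sec:setting}

\subsection{Dynamics and Norm Conventions}
Let $\GG=(\VV,\EE)$ be an undirected graph with $\VV=\{1,\dots,s\}$ and graph distance $\distG$, which may take the value $\infty$. For $\II\subseteq\VV$ we set $\distG(i,\II)=\inf_{j\in\II}\distG(i,j)$ and $\II^+=\{i\mid\distG(i,\II)\le1\}$. Node $i$ carries a state $x_i\in\R^{n_i}$ and a control $u_i\in U_i\subseteq\R^{m_i}$, where $0\in U_i$. We write $z_i=(x_i,u_i)$ and collect these in $z=(x,u)\in\R^n\times U$, with $U=U_1\times\dots\times U_s$. The dynamics are
\begin{equation}\label{eq:sys}
 \dot x_i=f_i(x,u),\qquad i\in\VV .
\end{equation}
The set $\UU$ of admissible controls consists of the locally square integrable functions $u\colon[0,\infty)\to U$. A \emph{trajectory} is a pair $z=(x,u)$ that solves \eqref{eq:sys} with $u\in\UU$. We use the same word on other time intervals.

The Euclidean norm is written $|\cdot|$ at a single node and $\|\cdot\|$ otherwise. The subvector belonging to $\II\subseteq\VV$ is $z_\II$. We abbreviate $L_2=L_2(0,\infty)$ and $a_+=\max\{a,0\}$.

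A map $\Phi=(\Phi_i)_{i\in\VV}$ on $\R^n\times U$ with vector-valued components is called \emph{$L$-local} if $\Phi(0)=0$, if
\[
 \|\Phi(z)-\Phi(z')\|\le L\|z-z'\|\quad\text{for all }z,z',
\]
and if each $\Phi_i$ depends only on the $z_j$ with $\distG(i,j)\le1$. When all $\Phi_i$ have Lipschitz constant $L_0$ and all degrees are at most $\Delta$, one can take $L=L_0\sqrt{\Delta+1}$.

\subsection{Optimal Control Problem}
For an initial value $x_0$ we minimize
\begin{equation}\label{eq:J}
 J(x_0,u)=\int_0^\infty\ell(z(t))\,dt
\end{equation}
over $u\in\UU$, and we denote the infimum by $V(x_0)$. For $\eps\ge0$, a trajectory starting at $x_0$ is \emph{$\eps$-optimal} if $J(x_0,u)\le V(x_0)+\eps$. We consider two classes of optimal control problems (OCPs). Neither contains the other.

In a \emph{coupled OCP},
\begin{equation}\label{eq:coupled}
 f_i(z)=g_i(x_i)+F_i(z),\qquad \ell(z)=\|h(z)\|^2 .
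\end{equation}
Here $F$ and $h$ are $L$-local for some $L\ge1$. Each $g_i$ is continuous and satisfies $g_i(0)=0$ and
\begin{equation}\label{eq:mono}
 (a-b)^T(g_i(a)-g_i(b))\le0\quad\text{for all }a,b\in\R^{n_i}.
\end{equation}
This term accounts for superlinear damping such as quadratic drag. Since $f$ is continuous and one-sided Lipschitz in $x$, solutions exist and are unique for all $t\ge0$.

A \emph{decoupled OCP} is a problem of the kind studied in \cite{gruene2026}. Here $f_i=f_i(x_i,u_i)$ with $f_i(0,0)=0$. Solutions are assumed to exist and be unique for all $t\ge0$, and no further regularity is required. The cost is
\[
 \ell(z)=x^TQx+u^TRu,
\]
where $R=\operatorname{diag}(R_1,\dots,R_s)$ and $Q$ are symmetric and positive definite, and $Q_{ij}=0$ whenever $\distG(i,j)\ge2$. We fix $0<\mu<M_Q$ and $M_R\ge\|R\|$ with
\begin{equation}\label{eq:Q}
 \mu\|x\|^2\le x^TQx\le M_Q\|x\|^2\quad\text{for all }x\in\R^n,
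\end{equation}
and we set $\kappa=M_Q/\mu$.

\subsection{Problem Formulation}
In both classes the zero trajectory is optimal for $x_0=0$. Given $x_0\ne0$ and a nonempty set $\WW\subseteq\VV$, we want to bound optimal trajectories on $\WW$ in terms of the distance from $\WW$ to the nonzero components of $x_0$.

We recall the known bound. Suppose that each $x_0$ in a neighborhood $\Omega$ of the origin is the initial value of a trajectory with
\begin{equation}\label{eq:expnull}
 \max\{\|x(t)\|,\|u(t)\|\}\le Ce^{-\sigma t}\|x_0\|,\qquad t\ge0,
\end{equation}
where $C,\sigma>0$. Put $\Cinit=C\sqrt{(M_Q+M_R)/(2\sigma\mu)}$. For a decoupled OCP and $x_0\in\Omega$ vanishing outside a node $i^*$, Theorem~2 of \cite{gruene2026} bounds the optimal state by
\begin{equation}\label{eq:GS}
 \|x^*_\WW\|_{L_2}\le S_0\,\rho_0^{\distG(i^*,\WW)}|x_{0,i^*}|,
\end{equation}
with $S_0=2\max\{\Cinit,2\kappa\}$ and $\rho_0=2^{-1/\lceil S_0\rceil^2}$. We ask whether such a bound holds for coupled OCPs, and how far $\rho_0$ can be lowered for decoupled ones.

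\section{Main Results}\label{sec:main}
For coupled OCPs we use two assumptions with a common constant $\Gamma\ge1$. The set $\Omega\subseteq\R^n$ of initial values is supposed to contain $\{x\mid\|x\|\le r\}$ for some $r\in(0,\infty]$.

\begin{assum}\label{asm:contr}
(Null-controllability.) Each $x_0\in\Omega$ is the initial value of a trajectory with $\|z\|_{L_2}\le\Gamma\|x_0\|$.
\end{assum}

\begin{assum}\label{asm:detect}
(Detectability.) For every trajectory and every $\tau>0$,
\[
 \|z\|_{L_2(0,\tau)}^2\le\Gamma^2\Big(\|x(0)\|^2+\int_0^\tau\ell(z(t))\,dt\Big).
\]
\end{assum}

Condition \eqref{eq:expnull} implies Assumption~\ref{asm:contr} for $\Gamma\ge C/\sqrt\sigma$. The control in this assumption may act on the whole network and may depend on $x_0$ in any way. Assumption~\ref{asm:detect} holds in particular if $\ell(z)\ge\Gamma^{-2}\|z\|^2$, so for positive definite quadratic costs it is no additional restriction.

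\begin{thm}\label{thm:coupled}
For all $L,\Gamma\ge1$ and $\beta\ge0$ there are $\alpha>0$ and $\rho\in(0,1)$, depending only on $L$ and $\Gamma$, and $S>0$, depending only on $L$, $\Gamma$ and $\beta$, with the following property.

Let a coupled OCP satisfy Assumptions~\ref{asm:contr} and~\ref{asm:detect}. Let $x_0\in\Omega$ and $\eps\ge0$ satisfy $(\|x_0\|^2+\eps)/r^2\le\beta$, and let $z$ be an $\eps$-optimal trajectory starting at $x_0$. Then for all nonempty $\WW\subseteq\VV$ and all $t\ge0$,
\begin{multline}\label{eq:main}
 \|x_\WW(t)\|^2+\|z_\WW\|^2_{L_2(t,\infty)}\\
 \le S^2\Big(e^{-2\alpha t}\sum_{j\in\VV}\rho^{2\distG(j,\WW)}|x_{0,j}|^2+\eps\Big).
\end{multline}
If $r=\infty$, one can take $\beta=0$ for all $x_0$ and $\eps$.
\end{thm}

For $\eps=0$, $t=0$ and $x_0$ vanishing outside $i^*$, this is an estimate of the form \eqref{eq:GS}, now for coupled dynamics and including the controls. In addition, \eqref{eq:main} bounds the state pointwise in time. It also covers simultaneous perturbations of many nodes, which for nonlinear systems cannot be reduced to a single node by superposition. The constants produced by the proof are very conservative. For decoupled OCPs we obtain the exact rate.

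\begin{thm}\label{thm:decoupled}
Consider a decoupled OCP and set
\[
 \theta=\frac{\kappa-1}{\kappa+1}.
\]
Let $\WW\subseteq\VV$ be nonempty and let $d\ge1$ be an integer. Suppose that $V(x_0)<\infty$ and that $x_{0,j}=0$ whenever $\distG(j,\WW)<d$. Then every $\eps$-optimal trajectory starting at $x_0$ satisfies
\begin{multline}\label{eq:sharp}
 \mu\|x_\WW\|_{L_2}^2+\sum_{i\in\WW}\int_0^\infty u_i^TR_iu_i\,dt\\
 \le\theta^{2(d-1)}V(x_0)+\eps .
\end{multline}
In particular, if \eqref{eq:expnull} holds and $x_0\in\Omega$, every optimal trajectory satisfies
\begin{equation}\label{eq:sharp2}
 \|x^*_\WW\|_{L_2}\le\Cinit\,\theta^{d-1}\|x_0\|.
\end{equation}
\end{thm}

We have $S_0\rho_0\ge\Cinit$ and $\rho_0\ge1-1/(16\kappa^2)>\theta$. Hence \eqref{eq:sharp2} improves \eqref{eq:GS} at every distance $d\ge1$. The decay length $1/\ln(1/\theta)$ is at most $\kappa/2$ and does not involve $C$, $\sigma$ or $M_R$.

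\begin{prop}\label{prop:sharp}
Let $\kappa>1$ and $d\ge1$. On the path with $s=d+1$ nodes there is a decoupled OCP with scalar polynomial dynamics, $\mu=M_R=1$ and $M_Q=\kappa$, with the following properties. Condition \eqref{eq:expnull} holds on $\Omega=\R^s$ with $C=\sigma=1$, optimal controls exist for all initial values, and every optimal trajectory starting at $(1,0,\dots,0)^T$ satisfies
\[
 \|x^*_s\|_{L_2}\ge\theta^d/10 .
\]
\end{prop}

Thus no bound of the form \eqref{eq:GS} with constants depending only on $C,\sigma,\mu,M_Q,M_R$ can have a rate below $\theta$ for these values of the parameters.

\begin{rem}[Quadratic Costs]\label{rem:quad}
Theorem~\ref{thm:coupled} also applies to every cost $\ell(z)=z^THz$ with $H$ positive semidefinite, $\|H\|\le L^2$, and $H_{ij}=0$ for $\distG(i,j)\ge2$. Given $\WW$, join any two nodes whose distances from $\WW$ are equal or differ by one. This does not change $\distG(\cdot,\WW)$. When the nodes are grouped by their distance from $\WW$, the matrix $H$ is block tridiagonal. Hence $H=\Lambda^T\Lambda$ with a block bidiagonal Cholesky factor $\Lambda$. (If $H$ is singular, take a limit point of the factors of $H+\eta I$ as $\eta\downarrow0$.) The map $h(z)=\Lambda z$ is $L$-local for the enlarged graph.

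In particular, the theorem covers continuous-time linear--quadratic problems with graph-sparse matrices, $R$ positive definite, $(A,B)$ stabilizable and $(A,Q^{1/2})$ detectable. Assumption~\ref{asm:contr} then follows by state feedback, with $r=\infty$, and Assumption~\ref{asm:detect} by output injection.
\end{rem}

\section{Proof of the main results}\label{sec:proof}
Subsections~\ref{subsec:initial}--\ref{subsec:proof1} prove Theorem~\ref{thm:coupled}. In them we consider a coupled OCP satisfying Assumptions~\ref{asm:contr} and~\ref{asm:detect}, and $c$ denotes constants that depend only on $L$ and $\Gamma$ and may change from line to line. Subsection~\ref{subsec:proof2} proves Theorem~\ref{thm:decoupled} and can be read independently.

\subsection{Influence of the initial perturbation}\label{subsec:initial}
We start with three elementary facts. If $\Phi$ is $L$-local and $\II\subseteq\VV$, then
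\begin{equation}\label{eq:local}
 \|\Phi_\II(z)-\Phi_\II(z')\|\le L\|(z-z')_{\II^+}\|,
\end{equation}
because $\Phi_\II(z')$ does not change when $z'$ is replaced by $z$ outside $\II^+$. By \eqref{eq:mono} and \eqref{eq:local}, every trajectory satisfies
\begin{equation}\label{eq:energy}
 \tfrac{d}{dt}\|x_\II\|^2\le2L\|z_{\II^+}\|^2\quad\text{a.e.}
\end{equation}
Finally, if nonnegative numbers satisfy $a_{\nu+1}\le a_\nu/2+b_\nu$ for $0\le\nu<l$, then summing $a_{\nu+1}^2\le a_\nu^2/2+2b_\nu^2$ gives
\begin{equation}\label{eq:rec}
 \sum_{\nu\le l}a_\nu^2\le2a_0^2+4\sum_{\nu<l}b_\nu^2 .
\end{equation}

Set $T=16\Gamma^2(1+2L\Gamma^2)$. The first lemma turns the two assumptions into contraction estimates over time $T$, by an argument of the type used in \cite{datko1970}.

\begin{lem}\label{lem:step}
(a) If $\|e\|\le r$, there is a trajectory with $x(0)=e$, $\|x(T)\|\le\|e\|/4$ and $\|z\|^2_{L_2(0,T)}\le2\Gamma^2\|e\|^2$.

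(b) Every trajectory satisfies
\[
 \|x(T)\|\le\|x(0)\|/4+c\|h(z)\|_{L_2(0,T)}.
\]

(c) Every $\eps$-optimal trajectory starting at $x_0\in\Omega$ has finite cost and satisfies
\[
 \|z\|_{L_2}^2+\sum_{\nu\ge0}\|x(\nu T)\|^2\le C_1(\|x_0\|^2+\eps),
\]
where $C_1$ depends only on $L$ and $\Gamma$.
\end{lem}

\begin{pf}
(a) On the trajectory from Assumption~\ref{asm:contr} there is $t_1\in[0,T]$ with $\|x(t_1)\|^2\le\Gamma^2\|e\|^2/T\le\|e\|^2$. At time $t_1$ we switch to the trajectory that Assumption~\ref{asm:contr} provides for $x(t_1)$. The $L_2$-bound follows, and \eqref{eq:energy} gives
\[
 \|x(T)\|^2\le(1+2L\Gamma^2)\|x(t_1)\|^2\le\|e\|^2/16 .
\]

(b) Let $H=\|h(z)\|_{L_2(0,T)}$. By Assumption~\ref{asm:detect} there is $t_1\in[0,T]$ with $\|x(t_1)\|^2\le\Gamma^2(\|x(0)\|^2+H^2)/T$. Using \eqref{eq:energy} and Assumption~\ref{asm:detect} on $[t_1,T]$, we get
\begin{align*}
 \|x(T)\|^2&\le(1+2L\Gamma^2)\|x(t_1)\|^2+2L\Gamma^2H^2\\
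 &\le\|x(0)\|^2/16+cH^2 .
\end{align*}

(c) Assumption~\ref{asm:contr} gives $J(x_0,u)\le L^2\Gamma^2\|x_0\|^2+\eps$. The bound on $\|z\|_{L_2}$ then follows from Assumption~\ref{asm:detect}, and the bound on the sum from (b) and \eqref{eq:rec}.
\hfill\qed
\end{pf}

\subsection{Propagation of gluing errors}\label{subsec:glue}
Fix $\WW$ and an integer $\bar d\ge1$, and set $\phi(i)=\min\{\distG(i,\WW),\bar d\}$. The truncation only serves to avoid infinite distances, and no constant will depend on $\bar d$. The values of $\phi$ at adjacent nodes differ by at most one.

For $k\in\Z$, let $P_k$ be the projection that keeps the components with $\phi(i)\le k$ and sets the others to zero. Let $P_k^\perp=\mathrm{id}-P_k$. We define the interface and a weighted norm by
\begin{gather*}
 \partial_k=\{i\mid\phi(i)\in\{k,k+1\}\},\\
 \|v\|_k^2=\sum_{i\in\VV}4^{(\phi(i)-k)_+}|v_i|^2 .
\end{gather*}
Note that $\|v\|\le\|v\|_k$ and $\|P_kv\|_k=\|P_kv\|$.

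Let $\omega_i>0$ be weights with $\omega_i\le4\omega_j$ for all adjacent $i,j$. Then every $L$-local map satisfies
\begin{equation}\label{eq:weight}
 \sum_i\omega_i|\Phi_i(z)-\Phi_i(z')|^2\le4L^2\sum_i\omega_i|z_i-z_i'|^2 .
\end{equation}
To see this, square \eqref{eq:local} for $\II=\{i\mid\omega_i>\tau\}$, use $\II^+\subseteq\{j\mid4\omega_j>\tau\}$, and integrate over $\tau>0$.

\begin{lem}\label{lem:glue}
There is $G\ge1$, depending only on $L$ and $\Gamma$, such that the following holds. Let $z',z''$ be trajectories on $I=[t_0,t_0+T]$, let $k\in\Z$, and put
\[
 \hat z=(\hat x,\hat u)=P_kz'+P_k^\perp z''.
\]
Let $\tilde z=(\tilde x,\hat u)$ be any trajectory on $I$ with the control $\hat u$, and set
\[
 \delta=\|\tilde x(t_0)-\hat x(t_0)\|_k+\|(z'-z'')_{\partial_k}\|_{L_2(I)} .
\]
Then $\|\tilde x(t)-\hat x(t)\|_k\le G\delta$ for all $t\in I$, and
\[
 \int_I\|h(\tilde z)-P_kh(z')-P_k^\perp h(z'')\|_k^2\,dt\le G^2\delta^2 .
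\]
\end{lem}

\begin{pf}
Let $\chi(t)=\|(z'-z'')_{\partial_k}(t)\|$. For $\Phi\in\{F,h\}$ consider the defect
\[
 \Delta_\Phi=\Phi(\hat z)-P_k\Phi(z')-P_k^\perp\Phi(z'').
\]
It vanishes outside $\partial_k$. By \eqref{eq:local}, its norm on $\{\phi=k\}$ is at most $L\|(z'-z'')_{\{\phi=k+1\}}\|$, and its norm on $\{\phi=k+1\}$ is at most $L\|(z'-z'')_{\{\phi=k\}}\|$. Hence $\|\Delta_\Phi\|_k\le2L\chi$.

Since $g=(g_i)_{i\in\VV}$ acts node by node, the difference $v=\tilde x-\hat x$ solves
\[
 \dot v=g(\tilde x)-g(\hat x)+F(\tilde z)-F(\hat z)+\Delta_F .
\]
By \eqref{eq:mono} and \eqref{eq:weight},
\[
 \tfrac{d}{dt}\|v\|_k^2\le4L\|v\|_k^2+4L\|v\|_k\chi\le6L\|v\|_k^2+2L\chi^2 .
\]
Gronwall's lemma gives $\|v(t)\|_k\le\sqrt{2L}\,e^{3LT}\delta$. Using \eqref{eq:weight} again, the integrand in the second claim is at most $(2L\|v\|_k+2L\chi)^2$. Both claims follow for sufficiently large $G$.
\hfill\qed
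\end{pf}

\subsection{Comparison along a moving front}\label{subsec:front}
From now on $z=(x,u)$ is an $\eps$-optimal trajectory starting at $x_0\in\Omega$. Let $K=\lceil(12G\Gamma)^2\rceil$, so that
\begin{equation}\label{eq:K}
 2^{-K}+2\Gamma/\sqrt K\le1/(4G).
\end{equation}
For $j\in\Z$ and integers $\nu\ge0$ we define slabs, time intervals and local energies by
\begin{gather*}
 B_j=\{i\mid2Kj\le\phi(i)<2K(j+1)\},\\
 t_\nu=\nu T,\qquad I_\nu=[t_\nu,t_{\nu+1}],\\
 E_{j,\nu}=\|x_{B_j}(t_\nu)\|^2+\|z_{B_j}\|_{L_2(I_\nu)}^2 .
\end{gather*}
For $j<0$ the slab is empty and $E_{j,\nu}=0$. For $p\in\Z$ let
\begin{gather*}
 D_p=\sum_{\nu\ge0}E_{p+\nu,\nu},\qquad
 A_p=\sum_{q\in\Z}4^{-|q-p|}D_q,\\
 X_p=\sum_{j\le p}\|x_{0,B_j}\|^2 .
\end{gather*}
Thus $D_p$ is the energy on a front that starts in slab $p$ and moves away from $\WW$ by one slab per time step. By Lemma~\ref{lem:step}(c),
\begin{equation}\label{eq:total}
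 \sum_{q\in\Z}D_q\le C_1(\|x_0\|^2+\eps).
\end{equation}
The next lemma is the core of the proof. It bounds the energy behind a front by the energy near it.

\begin{lem}\label{lem:front}
There is $C_0\ge1$, depending only on $L$ and $\Gamma$, such that for every $p\in\Z$ with $C_0(X_p+A_p)\le r^2$,
\[
 \sum_{q\le p}D_q\le C_0(\eps+X_p+A_p).
\]
\end{lem}

\begin{pf}
Put $b_\nu=(E_{p+\nu-1,\nu}+E_{p+\nu,\nu})^{1/2}$. Then
\begin{equation}\label{eq:b}
 \sum_{\nu\ge0}b_\nu^2=D_{p-1}+D_p\le4A_p .
\end{equation}
Let $k_{-1}=2K(p-1)$. For $\nu\ge0$ we will choose integers
\begin{equation}\label{eq:range}
 2K(p+\nu)\le k_\nu<2K(p+\nu)+K .
\end{equation}
For any such choice we have $k_\nu-k_{\nu-1}\ge K$ and $\partial_{k_\nu}\subseteq B_{p+\nu}$. Moreover, the nodes with $k_{\nu-1}<\phi(i)\le k_\nu$ lie in $B_{p+\nu-1}\cup B_{p+\nu}$. Therefore
\begin{equation}\label{eq:cut}
 \begin{gathered}
 \|z_{\partial_{k_\nu}}\|_{L_2(I_\nu)}\le b_\nu,\\
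 \|(P_{k_\nu}-P_{k_{\nu-1}})x(t_\nu)\|\le b_\nu .
 \end{gathered}
\end{equation}

\emph{Step 1: A competitor.} We construct a trajectory $\tilde z=(\tilde x,\tilde u)$ with $\tilde x(0)=x_0$, one interval at a time. Suppose that it has been defined up to time $t_\nu$, and set
\[
 e_\nu=\tilde x(t_\nu)-P^\perp_{k_{\nu-1}}x(t_\nu),\qquad N_\nu=\|e_\nu\|_{k_{\nu-1}} .
\]
In particular, $e_0=P_{k_{-1}}x_0$ and $N_0^2\le X_p\le r^2$.

Assume that $N_\nu\le r$. Lemma~\ref{lem:step}(a) gives a trajectory $z^\nu=(x^\nu,u^\nu)$ on $I_\nu$ with $x^\nu(t_\nu)=e_\nu$ and
\[
 \|x^\nu(t_{\nu+1})\|\le N_\nu/4,\qquad\|z^\nu\|^2_{L_2(I_\nu)}\le2\Gamma^2N_\nu^2 .
\]
Each node lies in at most two of the sets $\partial_k$. Among the $K$ values allowed by \eqref{eq:range}, we can thus choose $k_\nu$ with
\begin{equation}\label{eq:pigeon}
 \|z^\nu_{\partial_{k_\nu}}\|_{L_2(I_\nu)}\le2\Gamma N_\nu/\sqrt K .
\end{equation}
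On $I_\nu$ let $\hat z=P_{k_\nu}z^\nu+P^\perp_{k_\nu}z$, and continue $\tilde z$ with the control $\tilde u=\hat u$. This control takes values in $U$, because $U$ is a product. At time $t_\nu$ we have
\[
 \tilde x(t_\nu)-\hat x(t_\nu)=P^\perp_{k_\nu}e_\nu+(P_{k_\nu}-P_{k_{\nu-1}})x(t_\nu).
\]
Since the cut has advanced by at least $K$ layers,
\[
 \|P^\perp_{k_\nu}e_\nu\|_{k_\nu}\le2^{-K}N_\nu .
\]
We apply Lemma~\ref{lem:glue} with $z'=z^\nu$, $z''=z$ and $k=k_\nu$. By \eqref{eq:K}, \eqref{eq:cut} and \eqref{eq:pigeon}, the number $\delta=\delta_\nu$ in that lemma satisfies
\begin{equation}\label{eq:delta}
 G\delta_\nu\le N_\nu/4+2Gb_\nu .
\end{equation}
As $e_{\nu+1}=(\tilde x-\hat x)(t_{\nu+1})+P_{k_\nu}x^\nu(t_{\nu+1})$, it follows that
\[
 N_{\nu+1}\le G\delta_\nu+N_\nu/4\le N_\nu/2+2Gb_\nu .
\]
By \eqref{eq:rec} and \eqref{eq:b},
\begin{equation}\label{eq:N}
 \sum_{l\le\nu+1}N_l^2\le2X_p+64G^2A_p .
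\end{equation}
We require $C_0\ge64G^2$. Then $N_{\nu+1}\le r$, so the construction continues, and \eqref{eq:N} holds for all $\nu$.

\emph{Step 2: The cost behind the front.} On $I_\nu$ put $\xi=h(\tilde z)-P^\perp_{k_\nu}h(z)$. Lemma~\ref{lem:glue} and \eqref{eq:delta} give
\begin{align*}
 \int_{I_\nu}\|\xi\|_{k_\nu}^2\,dt&\le2G^2\delta_\nu^2+2L^2\|z^\nu\|^2_{L_2(I_\nu)}\\
 &\le c(N_\nu^2+b_\nu^2).
\end{align*}
Let $\omega_i=4^{-|\phi(i)-k_\nu|}$. For $\phi(i)>k_\nu$ we use the inequality $2h_i^T\xi_i\le\omega_i|h_i|^2+\omega_i^{-1}|\xi_i|^2$. Together with \eqref{eq:weight}, this yields on $I_\nu$
\[
 \|h(\tilde z)\|^2\le\|P^\perp_{k_\nu}h(z)\|^2+2\|\xi\|_{k_\nu}^2+4L^2\sum_i\omega_i|z_i|^2 .
\]
For $i\in B_j$ we have $|\phi(i)-k_\nu|\ge|j-p-\nu|$. The integral of $\sum_i\omega_i|z_i|^2$ over $I_\nu$ is therefore at most $\sum_j4^{-|j-p-\nu|}E_{j,\nu}$, and the sum of these numbers over $\nu$ is $A_p$. Set $H_\nu=\|P_{k_\nu}h(z)\|_{L_2(I_\nu)}$. Since $J(x_0,u)$ is finite, \eqref{eq:b} and \eqref{eq:N} give
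\[
 J(x_0,\tilde u)\le J(x_0,u)-\sum_{\nu\ge0}H_\nu^2+c(X_p+A_p).
\]
By $\eps$-optimality,
\begin{equation}\label{eq:H}
 \sum_{\nu\ge0}H_\nu^2\le\eps+c(X_p+A_p).
\end{equation}

\emph{Step 3: From cost to energy.} Let $\bar z=(\bar x,P_{k_\nu}u)$ be the trajectory on $I_\nu$ with $\bar x(t_\nu)=P_{k_\nu}x(t_\nu)$. Lemma~\ref{lem:glue} with $z'=z$ and $z''=0$, together with \eqref{eq:cut}, shows that
\[
 \sup_{I_\nu}\|\bar x-P_{k_\nu}x\|\le Gb_\nu,\quad
 \|h(\bar z)\|_{L_2(I_\nu)}\le H_\nu+Gb_\nu .
\]
Put $a_\nu=\|P_{k_\nu}x(t_\nu)\|$. We apply Lemma~\ref{lem:step}(b) and Assumption~\ref{asm:detect} to $\bar z$, and we use \eqref{eq:cut} for $\nu+1$. This gives
\begin{gather*}
 a_{\nu+1}\le a_\nu/4+c(H_\nu+b_\nu)+b_{\nu+1},\\
 \|P_{k_\nu}z\|_{L_2(I_\nu)}\le c(a_\nu+H_\nu+b_\nu).
\end{gather*}
We have $a_0^2\le X_p$, and the slabs $B_j$ with $j<p+\nu$ lie in $\{\phi\le k_\nu\}$. Hence \eqref{eq:rec}, \eqref{eq:b} and \eqref{eq:H} imply
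\begin{align*}
 \sum_{q<p}D_q&\le\sum_{\nu\ge0}\big(a_\nu^2+\|P_{k_\nu}z\|^2_{L_2(I_\nu)}\big)\\
 &\le c(\eps+X_p+A_p).
\end{align*}
Adding $D_p\le A_p$ proves the lemma with $C_0=\max\{64G^2,c+1\}$.
\hfill\qed
\end{pf}

\subsection{Proof of Theorem \ref{thm:coupled}}\label{subsec:proof1}
We sum the inequalities of Lemma~\ref{lem:front} with geometric weights, skipping the few fronts that carry too much energy.

\begin{pf}
Put $\beta'=4C_0C_1\beta$, and call $p\in\Z$ \emph{regular} if $2C_0A_p\le r^2$. We claim that at most $\beta'$ integers are not regular, and that every regular $p$ satisfies
\begin{equation}\label{eq:regular}
 \sum_{q\le p}D_q\le C_0(\eps+A_p)+(C_0+\beta')X_p .
\end{equation}
For $r=\infty$ this is Lemma~\ref{lem:front}. For $r<\infty$, \eqref{eq:total} gives $\sum_pA_p\le2\sum_qD_q\le2C_1\beta r^2$, which proves the first claim. Let $p$ be regular. If $2C_0X_p\le r^2$, then Lemma~\ref{lem:front} applies. Otherwise $\sum_qD_q\le C_1\beta r^2\le\beta'X_p$. In both cases \eqref{eq:regular} holds.

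Set $\lambda=1-1/(6C_0)\ge1/2$. Choose $\nu$ with $t\in I_\nu$, and let $\PP$ be the set of regular $p\ge-\nu$. For $q\in\Z$ define
\[
 w_q=\lambda^{\#\{p\in\PP\,\mid\,p<q\}} .
\]
Then $w_p\le2^{|p-q|}w_q$ for all $p,q$. Since $\PP$ omits at most $\beta'$ of the integers $p\ge-\nu$, we also have
\begin{gather*}
 (1-\lambda)\sum_{p\in\PP,\,p\ge q}w_p=w_q,\\
 \lambda^{(q+\nu)_+}\le w_q\le2^{\beta'}\lambda^{(q+\nu)_+}.
\end{gather*}
Multiply \eqref{eq:regular} by $(1-\lambda)w_p$ and sum over $p\in\PP$. As $\sum_pw_p4^{-|q-p|}\le3w_q$, we obtain
\begin{align*}
 \sum_qw_qD_q\le{}&C_0\eps+3C_0(1-\lambda)\sum_qw_qD_q\\
 &+(C_0+\beta')\sum_{j\ge0}w_j\|x_{0,B_j}\|^2 .
\end{align*}
The left side is finite and $3C_0(1-\lambda)=1/2$, so the second term on the right can be absorbed. For $l\ge\nu$ we have $E_{0,l}\le D_{-l}$ and $w_{-l}=1$. With $S_1=2^{\beta'+1}(C_0+\beta')$ it follows that
\begin{equation}\label{eq:final}
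 \sum_{l\ge\nu}E_{0,l}\le S_1\Big(\eps+\lambda^\nu\sum_{j\ge0}\lambda^j\|x_{0,B_j}\|^2\Big).
\end{equation}

Since $\WW^+\subseteq B_0$, inequality \eqref{eq:energy} gives $\|x_\WW(t)\|^2\le2LE_{0,\nu}$. The left side of \eqref{eq:main} is thus at most $2L+1$ times the left side of \eqref{eq:final}. Define $\alpha$ and $\rho$ by
\[
 e^{-2\alpha T}=\rho^{4K}=\lambda .
\]
They depend only on $L$ and $\Gamma$. We have $\lambda^\nu\le2e^{-2\alpha t}$, and $\lambda^j\le2\rho^{2\phi(i)}$ for $i\in B_j$. Letting $\bar d\to\infty$ proves \eqref{eq:main} with $S^2=4(2L+1)S_1$.
\hfill\qed
\end{pf}

\subsection{Proof of Theorem \ref{thm:decoupled}}\label{subsec:proof2}
For decoupled dynamics, switching off causes no error. The sharp rate comes from combining all cuts with suitable weights.

\begin{pf}
For $k=0,\dots,d$, let layer $k$ consist of the nodes with $(d-\distG(i,\WW))_+=k$. Layer $d$ is $\WW$, the vector $x_0$ vanishes outside layer $0$, and $Q$ couples only equal or consecutive layers. Let $y^k$ be obtained from $x$ by setting all components outside layer $k$ to zero. Write $\mathcal Q(y)=\int_0^\infty y^TQy\,dt$ and
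\[
 a_k=\mathcal Q(y^k),\qquad c_k=-\int_0^\infty(y^{k-1})^TQy^k\,dt,
\]
with $c_0=0$. Let $\pi_k\ge0$ be the control cost of layer $k$, and put $J_k=a_k-2c_k+\pi_k$. These numbers are finite, and $J(x_0,u)=\sum_kJ_k$.

Let $k\ge1$, and replace the controls in layers $k,\dots,d$ by zero. The states in these layers then vanish, and the other states are unchanged. The new cost is $\sum_{j<k}J_j\ge V(x_0)$, so $\sum_{j\ge k}J_j\le\eps$. For the nondecreasing weights $w_k=\theta^{-\min\{k,d-1\}}$, summation by parts gives
\begin{align}
 \sum_{k=0}^dw_k^2J_k&=J(x_0,u)+\sum_{k=1}^d(w_k^2-w_{k-1}^2)\sum_{j\ge k}J_j\notag\\
 &\le V(x_0)+w_d^2\,\eps .\label{eq:upper}
\end{align}

To bound the same sum from below, set
\[
 y=\sum_{k=0}^dw_ky^k,\qquad y_\pm=\sum_{k=0}^{d-1}(\pm1)^kw_ky^k .
\]
The functions $y_+$ and $y_-$ have the same norm. As in the usual proof of Wielandt's inequality, \eqref{eq:Q} therefore gives
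\begin{align}
 \Sigma&:=\frac4{\kappa-1}\sum_{k=1}^{d-1}w_{k-1}w_kc_k\notag\\
 &=\frac{\mathcal Q(y_-)-\mathcal Q(y_+)}{\kappa-1}\le\mu\|y_+\|_{L_2}^2 .\label{eq:flip}
\end{align}
For $1\le k<d$ we have $w_k-w_{k-1}=2w_{k-1}/(\kappa-1)$, while $w_d=w_{d-1}$. Hence
\begin{align*}
 \sum_{k=0}^dw_k^2(a_k-2c_k)&=\mathcal Q(y)-2\sum_{k=1}^dw_k(w_k-w_{k-1})c_k\\
 &=\mathcal Q(y)-\Sigma\\
 &\ge\mu\|y\|_{L_2}^2-\mu\|y_+\|_{L_2}^2\\
 &=\mu w_d^2\|x_\WW\|_{L_2}^2 .
\end{align*}
With \eqref{eq:upper} this yields
\[
 w_d^2\big(\mu\|x_\WW\|^2_{L_2}+\pi_d\big)\le V(x_0)+w_d^2\,\eps,
\]
which is \eqref{eq:sharp}. Finally, integrating the cost along the trajectory in \eqref{eq:expnull} gives $V(x_0)\le\mu\Cinit^2\|x_0\|^2$, and \eqref{eq:sharp2} follows.
\hfill\qed
\end{pf}

\begin{rem}[Linear Dynamics]\label{rem:linear}
Suppose that the $f_i$ are linear, the controls are unconstrained and $\eps=0$. Each layer $k\ge1$ can then be rescaled freely, so optimality gives $a_k+\pi_k-c_k-c_{k+1}=0$, where $c_{d+1}=0$. For any weights with $w_0=1$ this implies
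\[
 V(x_0)=\mathcal Q(y)+\sum_{k=0}^dw_k^2\pi_k-\sum_{k=1}^d(w_k-w_{k-1})^2c_k .
\]
If $\theta$ is replaced by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the definition of $w_k$, the last sum equals $\Sigma$. By \eqref{eq:flip}, estimate \eqref{eq:sharp} then holds with this smaller rate, which is the one found by \cite{demko1984} for inverses of band matrices. In view of Proposition~\ref{prop:sharp}, the decay length is $O(\sqrt\kappa)$ for linear dynamics but of order $\kappa$ in the worst case for nonlinear dynamics.
\end{rem}

\section{Examples}\label{sec:examples}

\subsection{Optimality of the rate}
We construct subsystems for which it is cheap to rest at zero or at one other level, and expensive to stay anywhere else. This rules out the rescaling used in Remark~\ref{rem:linear}. The control cost acts as a double-well energy, as in \cite{modica1977}.

\begin{pf}[Proposition \ref{prop:sharp}]
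Let $U=\R^s$, $R=I$ and $a=(\kappa+1)/2$. Let $Q$ be tridiagonal with diagonal entries $a$ and off-diagonal entries $-a\theta/2$. Its spectrum lies in $[a(1-\theta),a(1+\theta)]=[1,\kappa]$. Put
\[
 \gamma_k=\tfrac14(1+1/k)\,\theta^{k-1},\qquad k=1,\dots,s .
\]
Then $\gamma_1=1/2$, $\gamma_k<\theta\gamma_{k-1}$ and $\gamma_s>\theta^d/4$. For a parameter $N\ge2$, the dynamics are $\dot x_1=-x_1$ and
\[
 \dot x_k=-x_k-N^3x_k(x_k-\gamma_k)^2+N^2u_k,\quad k=2,\dots,s .
\]
We have $\frac{d}{dt}|x_k|\le-|x_k|+N^2|u_k|$. Hence solutions are global, and $u=0$ gives \eqref{eq:expnull} with $C=\sigma=1$.

For any initial value, a minimizing sequence of controls has a subsequence that converges weakly in $L_2$. The corresponding states are bounded and equicontinuous on compact intervals. Since the control enters linearly, they converge locally uniformly to the state of the limit control. By lower semicontinuity of $J$, this control is optimal.

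Now let $x_0=(1,0,\dots,0)^T$, so that $x_1(t)=e^{-t}$. We keep $\kappa$ and $d$ fixed and let $N\to\infty$.

\emph{Step 1: A static problem.} For $\zeta=(\zeta_2,\dots,\zeta_s)$ set
\[
 q(t,\zeta)=a\sum_{k=2}^s\zeta_k(\zeta_k-\theta\zeta_{k-1}),\qquad\zeta_1:=e^{-t}.
\]
For $x=(e^{-t},\zeta)$ we then have $x^TQx=ae^{-2t}+q(t,\zeta)$. Let $m(t)$ be the minimum of $q(t,\cdot)$ over $Z=\prod_{k=2}^s\{0,\gamma_k\}$, and write $\gamma=(\gamma_2,\dots,\gamma_s)$.

If $\zeta_2=0$, then $q(t,\zeta)\ge0=q(t,0)$, because $Q$ is positive definite. Each summand with $k\ge3$ is minimized over $Z$ by $\zeta=\gamma$. Hence $m(t)=\min\{0,q(t,\gamma)\}$. The function $q(\cdot,\gamma)$ is increasing, is negative on $[0,\ln2]$, and has a positive limit. Let $t^*>\ln2$ be its zero.

For $t\le\ln2$, the point $\gamma$ also minimizes the summand with $k=2$. With $\eta=a\gamma_s(\theta\gamma_{s-1}-\gamma_s)>0$ it follows that
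\begin{equation}\label{eq:gap}
 q(t,\zeta)\ge m(t)+\eta\quad\text{if }t\le\ln2,\ \zeta\in Z,\ \zeta_s=0 .
\end{equation}

\emph{Step 2: Upper bound on the cost.} For $k\ge2$, let $x_k$ rise linearly from $0$ to $\gamma_k$ on $[0,N^{-3}]$, stay at $\gamma_k$ until $t^*$, fall linearly to $0$ on $[t^*,t^*+N^{-3}]$, and then stay at $0$. The required control is $O(N)$ on the two ramps, $O(N^{-2})$ between them, and zero afterwards. Therefore
\begin{equation}\label{eq:exup}
 V(x_0)\le\frac a2+\int_0^\infty m(t)\,dt+O(1/N).
\end{equation}

\emph{Step 3: Lower bound on the cost.} For $k\ge2$ we have $u_k=N^{-2}\dot x_k+\psi_k(x_k)$, where
\[
 \psi_k(\xi)=N^{-2}\xi+N\xi(\xi-\gamma_k)^2 .
\]
The primitive $\Psi_k$ of $\psi_k$ with $\Psi_k(0)=0$ is nonnegative, and
\[
 u_k^2\ge\psi_k(x_k)^2+2N^{-2}\tfrac{d}{dt}\Psi_k(x_k).
\]
Since $x_k(0)=0$, we obtain
\[
 \int_0^\infty u_k^2\,dt\ge N^2\int_0^\infty x_k^2(x_k-\gamma_k)^4\,dt .
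\]
Define
\[
 q_N(t,\zeta)=q(t,\zeta)+N^2\sum_{k=2}^s\zeta_k^2(\zeta_k-\gamma_k)^4 .
\]
Every optimal trajectory, with $\zeta^*=(x_2^*,\dots,x_s^*)$, then satisfies
\begin{equation}\label{eq:exlow}
 V(x_0)\ge\frac a2+\int_0^\infty q_N(t,\zeta^*(t))\,dt .
\end{equation}

\emph{Step 4: The limit.} Let $m_N(t)$ be the minimum of $q_N(t,\cdot)$ over $\R^{s-1}$, and let $\tilde m_N(t)$ be its minimum subject to $|\zeta_s|\le\gamma_s/2$. The function $q(t,\cdot)$ is continuous and coercive, and the penalty vanishes exactly on $Z$. Hence $m_N(t)\to m(t)$ for every $t$. For the same reason and by \eqref{eq:gap}, $\lim_N\tilde m_N(t)\ge m(t)+\eta$ for $t\le\ln2$.

Since $-ae^{-2t}\le m_N(t)\le0$, dominated convergence together with \eqref{eq:exup} and \eqref{eq:exlow} gives
\[
 \int_0^\infty\big(q_N(t,\zeta^*(t))-m_N(t)\big)\,dt\to0,
\]
uniformly over the optimal trajectories. The integrand is nonnegative, and it is at least $\tilde m_N-m_N$ wherever $|x_s^*|\le\gamma_s/2$. On $[0,\ln2]$ we have $\tilde m_N-m_N\ge\eta/2$ outside a set whose measure tends to zero. Thus the measure of
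\[
 \{t\in[0,\ln2]\mid|x_s^*(t)|\le\gamma_s/2\}
\]
tends to zero. For large $N$ we conclude that $|x_s^*|>\theta^d/8$ on a set of measure at least $0.64$, and so $\|x_s^*\|_{L_2}\ge\theta^d/10$.
\hfill\qed
\end{pf}

\subsection{A chain of vehicles}
We add physical interaction forces to the vehicle chain of \cite{gruene2026}. On a path, let $\dot y_i=v_i$ and
\begin{align*}
 \dot v_i={}&-b_1v_i-b_2v_i|v_i|+u_i\\
 &+\sum_{j:\,|j-i|=1}\psi(y_j-y_i,v_j-v_i),
\end{align*}
where $b_1,b_2\ge0$ and the controls are unconstrained. The function $\psi$ is Lipschitz with $\psi(0,0)=0$. It need not be small or differentiable, so one-sided springs are allowed. With $\gamma,\delta>0$, the cost is
\[
 \ell=\sum_{i=1}^s(y_i^2+\gamma v_i^2+\delta u_i^2)+\sum_{i=1}^{s-1}(y_{i+1}-y_i)^2 .
\]
This is a coupled OCP with $g_i=(0,-b_2v_i|v_i|)^T$, and Assumption~\ref{asm:detect} holds because $\ell$ is positive definite. Consider the feedback that cancels the quadratic drag and the interaction forces and adds $-y_i-v_i$. It produces identical, decoupled, exponentially stable linear systems. Since $\sum_iv_i^4\le\|v\|^4$, it verifies Assumption~\ref{asm:contr} on any ball $\Omega$ of fixed radius around the origin. Neither $L$ nor $\Gamma$ depends on $s$, so \eqref{eq:main} holds uniformly in the length of the chain.

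For $\psi=0$ we recover the original example. In the coordinates $(y_i,\sqrt\gamma\,v_i)$, condition \eqref{eq:Q} holds with $\mu=1$ and $M_Q=5$. With these constants the rate in \eqref{eq:GS} is $\rho_0\ge2^{-1/400}>0.998$, whereas Theorem~\ref{thm:decoupled} gives $\theta=2/3$.

\subsection{The role of the Lipschitz constant}
The constants in Theorem~\ref{thm:coupled} must depend on $L$. Take $\ell(z)=\|z\|^2$ and the dynamics
\[
 \dot x_1=-(d+1)x_1,\qquad\dot x_k=-(d+1)x_k+d\,x_{k-1}
\]
for $k=2,\dots,d+1$, on which the controls have no effect. Then $\|x(t)\|\le e^{-t}\|x_0\|$, so both assumptions hold with $\Gamma=1$ and $r=\infty$. For $x_0=(1,0,\dots,0)^T$, however,
\[
 x_{d+1}(1)=e^{-d-1}d^d/d!\,,
\]
which decays only like $d^{-1/2}$.

\section{Conclusion}\label{sec:conclusion}
For networks with local Lipschitz coupling, monotone damping and a cost given by a local Lipschitz output, $L_2$-type null-controllability and detectability imply that the sensitivity of the zero solution decays exponentially in space and time, uniformly in the graph. For decoupled dynamics and positive definite quadratic cost, the optimal worst-case rate is $(\kappa-1)/(\kappa+1)$. We have not determined the optimal dependence of the rates on $L$ and $\Gamma$ in the coupled case. It would also be of interest to find hypotheses under which the moving-front comparison applies to nonzero reference trajectories.

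\end{document}
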